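\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Dolgopolik's Characterization of the Space $M^{n,2}_0(\Omega)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik's direct methods for variational problems on a box rest on the following theorem: a function is a limit of
test functions in the mixed Sobolev norm if and only if it is the iterated integral of an $L_2$ function with zero mean
in each variable. We prove this theorem in a few lines, by means of one bounded operator that maps test functions to
test functions. The cut-off functions, boundary layer estimates and final mollification of the original proof are not
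needed, and the argument works in $L_p$ for $1 \le p < \infty$. We also answer Dolgopolik's question about functions
with zero trace, and derive the direction of steepest descent.
\end{abstract}

\section{Introduction}

Let $\Omega = \prod_{i=1}^n (a_i, b_i)$ be a bounded box. To apply a gradient method to the problem
\begin{equation} \label{Problem}
  \min \: \mathcal{I}(u) = \int_{\Omega} f(x, u(x), \nabla u(x)) \, dx \quad \text{subject to} \quad
  u|_{\partial \Omega} = \overline{u}|_{\partial \Omega},
\end{equation}
one needs a Hilbert space of variations in which gradients can be computed. Dolgopolik \cite{Dolgopolik} proposed the
space $M^{n,2}_0(\Omega)$, the closure of $C_0^{\infty}(\Omega)$ in the norm that controls the derivatives of order at
most one in each variable. His main theorem \cite[Theorem~3]{Dolgopolik} describes this space by iterated integrals, and
leads to an explicit direction of steepest descent for \eqref{Problem}.

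The substantial half of the theorem says that certain iterated integrals can be approximated by test functions. The
proof in \cite{Dolgopolik} multiplies such an integral by cut-off functions, expands the mixed derivatives by the
Leibniz rule, estimates the resulting terms near the faces of $\Omega$ of every codimension, and then mollifies. We know
of no other published proof of this statement, but several results are close to it. The ambient space is a Sobolev space
of dominating mixed smoothness; see \cite{SickelUllrich} for such spaces and their tensor product structure. Jagt and
Peet \cite{JagtPeet} represent its elements through the highest mixed derivative and boundary data. Ding, Mak and Wu
\cite{DingMakWu} identify the subspace with zero boundary values with the reproducing kernel space of a Brownian kernel.
These two results concern boundary values rather than approximation by test functions. On the dual side, a du
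Bois-Reymond lemma for functions of two variables was proved by Idczak \cite{Idczak}.

Our purpose is to show that no estimates near the boundary are needed. We approximate the integrand by arbitrary test
functions, and correct their means with fixed bump functions. The correction itself is classical. It is the usual step
in the proof that a function of one variable with zero weak derivative is constant \cite[Lemma~8.1]{Brezis}, and it gives
the homotopy operator in the Poincar\'e lemma with compact supports \cite[\S 4]{BottTu}. Products of commuting
one-variable projections are also standard, for instance in ANOVA decompositions \cite{KSWW}. What we add is the
observation that these devices yield the whole theorem. Apart from calculus, the proof uses only Fubini's theorem,
H\"older's inequality and the density of $C_0^{\infty}(\Omega)$ in $L_p(\Omega)$.

Section~\ref{Section_Idea} explains the idea. The theorem is proved in Section~\ref{Section_Spaces}, where we also answer
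the question raised in \cite[Remark~5(ii)]{Dolgopolik}. Section~\ref{Section_Descent} returns to problem
\eqref{Problem}, and the Conclusion deals with derivatives of higher order.

\section{How to Avoid the Cut-Off Functions?}
\label{Section_Idea}

This section is motivation only, and the proofs do not depend on it.

Let $n = 1$ and $u(x) = \int_a^x v$, where $\int_a^b v = 0$. Take a test function $\psi$ close to $v$ in $L_2(a, b)$. Its
primitive $w(x) = \int_a^x \psi$ is smooth and vanishes near $a$. Near $b$ it equals the constant
$w(b) = \int_a^b (\psi - v)$, which is small. Fix a smooth function $\theta$ equal to $0$ near $a$ and to $1$ near $b$.
Then
$$
  w(x) - \theta(x) w(b)
$$
is a test function close to $u$, and its derivative is close to $v$. Unlike a cut-off function, $\theta$ stays the same
as $\psi \to v$, so no large derivatives appear.

On a box we make this correction once in each variable. For $n = 2$, with $w$ the double primitive of $\psi$, the result
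is
$$
  w(x_1, x_2) - \theta_1(x_1) w(b_1, x_2) - \theta_2(x_2) w(x_1, b_2) + \theta_1(x_1) \theta_2(x_2) w(b_1, b_2).
$$
Below we keep this expression as a product of one-variable operators. Edges and corners then need no separate treatment.

\section{Spaces of Functions with Mixed Derivatives}
\label{Section_Spaces}

\subsection{Definitions and Integral Operators}

Fix $1 \le p < \infty$. Elements of $C_0^{\infty}(\Omega)$ are called test functions. Put
$D_i = \partial / \partial x_i$, $D^{\alpha} = D_1^{\alpha_1} \cdots D_n^{\alpha_n}$ and $D = D_1 \cdots D_n$. As in
\cite{Dolgopolik}, the space $M^{n,p}(\Omega)$ consists of the functions $u$ that have weak derivatives
$D^{\alpha} u \in L_p(\Omega)$ for all $\alpha \in \{0, 1\}^n$. Its norm is
$$
  \| u; M^{n,p} \| = \Big( \sum_{\alpha \in \{0,1\}^n} \| D^{\alpha} u \|_p^p \Big)^{1/p},
$$
and $M^{n,p}_0(\Omega)$ is the closure of the test functions in this space.

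For $v \in L_p(\Omega)$ define two functions on $\Omega$ by integrating in the $i$-th variable:
$$
  (T_i v)(x) = \int_{a_i}^{x_i} v \, d\xi_i, \qquad (S_i v)(x) = \int_{a_i}^{b_i} v \, d\xi_i.
$$
By H\"older's inequality $T_i$ and $S_i$ are bounded on $L_p(\Omega)$, with norms at most $b_i - a_i$. By Fubini's
theorem operators with different indices commute. Put
$$
  T = T_1 \cdots T_n, \qquad L_0 = \{ v \in L_p(\Omega) \mid S_1 v = \ldots = S_n v = 0 \}.
$$
For $v \in L_p(\Omega)$ and $\alpha \in \{0, 1\}^n$ we have, in the weak sense,
\begin{equation} \label{Derivatives}
  D^{\alpha} T v = \Big( \prod_{i \colon \alpha_i = 0} T_i \Big) v.
\end{equation}
For a test function $v$ this is the fundamental theorem of calculus. The general case follows by density, since the
$T_i$ are bounded and weak derivatives pass to $L_p$ limits. Hence \emph{$T$ is a bounded operator from $L_p(\Omega)$ to
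$M^{n,p}(\Omega)$}, and $D T v = v$.

\subsection{The Characterization of $M^{n,p}_0(\Omega)$}

For $p = 2$ the next statement is \cite[Theorem~3]{Dolgopolik}.

\begin{theorem} \label{MainTheorem}
A function $u$ lies in $M^{n,p}_0(\Omega)$ if and only if $u = T v$ almost everywhere for some $v \in L_0$.
\end{theorem}

\begin{proof}
Every test function $u$ satisfies $u = T D u$ and $S_i D u = 0$ for all $i$. Both sides of these identities are
continuous maps from $M^{n,p}(\Omega)$ to $L_p(\Omega)$. So the identities hold for all $u \in M^{n,p}_0(\Omega)$, and
we can take $v = D u$.

For the converse, fix functions $\rho_i \in C_0^{\infty}(a_i, b_i)$ with integral $1$, and define bounded operators on
$L_p(\Omega)$ by
\begin{equation} \label{Projection}
  P_i w = w - \rho_i(x_i) S_i w, \qquad P = P_1 \cdots P_n.
\end{equation}
If $\psi$ is a test function, then $P_i \psi$ is smooth, is supported in some box
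$\prod_j [c_j, d_j] \subset \Omega$, and satisfies $S_i P_i \psi = 0$. The smooth function $T_i P_i \psi$ is supported in
the same box: for $x_i > d_i$ it equals $S_i P_i \psi = 0$, and at the other points outside the box the integrand
vanishes. Thus each $T_i P_i$ maps test functions to test functions. Since operators in different variables commute, so
does
$$
  T P = (T_1 P_1) \cdots (T_n P_n).
$$
Now let $v \in L_0$, so that $P v = v$. Choose any test functions $\psi_k \to v$ in $L_p(\Omega)$. Then the test
functions $T P \psi_k$ converge in $M^{n,p}(\Omega)$ to $T P v = T v$. Hence $T v \in M^{n,p}_0(\Omega)$.
\end{proof}

The theorem and the bounds $\| v \|_p = \| D T v \|_p \le \| T v; M^{n,p} \| \le C \| v \|_p$, which follow from
\eqref{Derivatives}, give the form of the result that is used in applications.

\begin{corollary} \label{Isometry}
On $M^{n,p}_0(\Omega)$ the quantity $\| D u \|_p$ is an equivalent norm. For this norm
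$T \colon L_0 \to M^{n,p}_0(\Omega)$ is an isometric isomorphism with inverse $D$.
\end{corollary}

\begin{remark}
Both statements extend componentwise to functions with values in $\mathbb{R}^d$. The theorem fails for $p = \infty$,
because $D u$ is then continuous for every limit $u$ of test functions, while $L_0$ contains step functions.
\end{remark}

\subsection{Functions with Zero Trace}

Dolgopolik asked whether every $u \in M^{n,2}(\Omega)$ with zero trace belongs to $M^{n,2}_0(\Omega)$. On a bounded
Lipschitz domain the kernel of the trace operator on $W^{1,p}$ is $W^{1,p}_0$, the closure of the test functions
\cite[Theorem~15.29]{Leoni}. The following consequence of Theorem~\ref{MainTheorem} therefore gives a positive answer.

\begin{proposition}
$M^{n,p}_0(\Omega) = M^{n,p}(\Omega) \cap W^{1,p}_0(\Omega)$.
\end{proposition}

\begin{proof}
The inclusion $\subset$ is clear. For the other one we first check that
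\begin{equation} \label{Commutation}
  D^{\alpha} A w = A D^{\alpha} w \quad \text{if } A \in \{ T_i, S_i \}, \ \alpha_i = 0 \text{ and }
  w, D^{\alpha} w \in L_p(\Omega).
\end{equation}
The transposes of our operators are $T_i^* = S_i - T_i$ and $S_i^* = S_i$. Let $\varphi$ be a test function and
$\chi \in C_0^{\infty}(a_i, b_i)$. Then $\chi(x_i) A^* \varphi$ is a test function, and its derivative $D^{\alpha}$ equals
$\chi(x_i) A^* D^{\alpha} \varphi$, since $\alpha_i = 0$. Hence
$$
  \int_{\Omega} \chi(x_i) \, w \, A^* D^{\alpha} \varphi \, dx =
  (-1)^{|\alpha|} \int_{\Omega} \chi(x_i) \, (D^{\alpha} w) \, A^* \varphi \, dx.
$$
Letting $\chi \to 1$ pointwise with $0 \le \chi \le 1$, we obtain \eqref{Commutation} by dominated convergence.

Now let $u \in M^{n,p}(\Omega) \cap W^{1,p}_0(\Omega)$. The identities $u = T_i D_i u$ and $S_i D_i u = 0$ hold for test
functions, and hence on $W^{1,p}_0(\Omega)$. Differentiating them by \eqref{Commutation} with $w = D_i u$, we get
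$$
  D_1 \cdots D_{i-1} u = T_i D_1 \cdots D_i u, \qquad S_i D u = 0 \qquad (1 \le i \le n).
$$
Thus $u = T_1 D_1 u = T_1 T_2 D_1 D_2 u = \ldots = T D u$ with $D u \in L_0$, and Theorem~\ref{MainTheorem} applies.
\end{proof}

For $p = 2$ the identity $u = T D u$ is the case of zero boundary data in the expansion of Jagt and Peet
\cite[Theorem~1]{JagtPeet}, which is also obtained one variable at a time.

\section{Application to Steepest Descent}
\label{Section_Descent}

For completeness we derive Dolgopolik's descent direction, along the lines of \cite[Section~4]{Dolgopolik}. Let $p = 2$,
let functions take values in $\mathbb{R}^d$, and denote the inner product of $L_2(\Omega, \mathbb{R}^d)$ by
$\langle \cdot, \cdot \rangle$.

Replace $\rho_i$ in \eqref{Projection} by the constant $1 / (b_i - a_i)$. Since $S_i$ is self-adjoint and
$S_i^2 = (b_i - a_i) S_i$, the operator $P_i$ becomes the orthogonal projector onto $\ker S_i$. These projectors commute,
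so the orthogonal projector onto $L_0$ is their product:
$$
  Pr_{L_0} = \prod_{i = 1}^n \Big( \mathrm{Id} - \frac{S_i}{b_i - a_i} \Big).
$$
Multiplying out gives \cite[Proposition~3]{Dolgopolik}.

Suppose that at a point $u$ the functional $\mathcal{I}$ has the G\^ateaux derivative
$$
  \mathcal{I}'[u](h) = \langle g_0, h \rangle + \sum_{i = 1}^n \langle g_i, D_i h \rangle,
  \qquad g_0, \ldots, g_n \in L_2(\Omega, \mathbb{R}^d).
$$
This is the situation considered in \cite{Dolgopolik}, where $f = f(x, u, z)$, and $g_0 = \partial f / \partial u$ and
$g_i = \partial f / \partial z_i$ are evaluated at $(x, u(x), \nabla u(x))$. With
$T_j^* g = \int_{x_j}^{b_j} g \, d\xi_j$, put
\begin{equation} \label{Gradient}
  Q = T_1^* \cdots T_n^* g_0 + \sum_{i = 1}^n \Big( \prod_{j \ne i} T_j^* \Big) g_i, \qquad G = Pr_{L_0} Q.
\end{equation}

\begin{proposition}
If $G = 0$, then $\mathcal{I}'[u]$ vanishes on $M^{n,2}_0(\Omega, \mathbb{R}^d)$. Otherwise $- T G / \| G \|_2$ is the
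unique minimizer of $\mathcal{I}'[u](h)$ among all $h \in M^{n,2}_0(\Omega, \mathbb{R}^d)$ with $\| D h \|_2 \le 1$.
\end{proposition}

\begin{proof}
By Corollary~\ref{Isometry} the admissible functions are $h = T v$ with $v \in L_0$ and $\| v \|_2 \le 1$. By
\eqref{Derivatives} we have $\mathcal{I}'[u](T v) = \langle Q, v \rangle = \langle G, v \rangle$. Since $G \in L_0$, the
claim follows from the Cauchy--Schwarz inequality and its equality case.
\end{proof}

\begin{remark}
In \cite{Dolgopolik} the two parts of $Q$ carry the factors $(-1)^n$ and $(-1)^{n-1}$. These factors correspond to
integration from $b_j$ to $x_j$. With integration from $x_j$ to $b_j$ the signs should be as in \eqref{Gradient}.
\end{remark}

\section{Conclusion}

The approximation in Theorem~\ref{MainTheorem} used three properties of $P$: it is bounded, it fixes $L_0$, and $T P$
preserves test functions. An operator with these properties also exists for derivatives of higher order.

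Let $r \ge 1$, and define the space and its norm with $\alpha \in \{0, \ldots, r\}^n$. As in \eqref{Derivatives}, $T^r$
maps $L_p(\Omega)$ boundedly into this space. The closure of the test functions then consists of all $T^r v$ with
$v \in L_p(\Omega)$ and
\begin{equation} \label{Moments}
  S_i (x_i^j v) = 0 \qquad (1 \le i \le n, \ 0 \le j < r).
\end{equation}
Indeed, a test function $u$ equals $T^r D^r u$, and $v = D^r u$ satisfies \eqref{Moments} by integration by parts. Both
facts pass to the closure. Conversely, by the linear independence of monomials we can choose
$\rho_{ij} \in C_0^{\infty}(a_i, b_i)$ with $\int t^l \rho_{ij}(t) \, dt = \delta_{jl}$ for $0 \le j, l < r$. Put
$$
  P_i w = w - \sum_{j = 0}^{r - 1} \rho_{ij}(x_i) S_i (x_i^j w).
$$
The first $r$ moments of $P_i w$ in $x_i$ vanish, so by Cauchy's formula for repeated integration $T_i^r P_i$ preserves
test functions. The operator $P = P_1 \cdots P_n$ fixes every $v$ satisfying \eqref{Moments}, and the proof ends as
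before.

The informal discussion of the case $n = r = 2$ in \cite[Section~5.3]{Dolgopolik} imposes only the conditions with
$j = 0$. Those with $j = 1$ are needed too. On the unit square $v = \cos \pi x_1 \cos \pi x_2$ has zero mean in each
variable, but $T^2 v = \pi^{-4} (1 - \cos \pi x_1)(1 - \cos \pi x_2)$ does not vanish on the side $x_1 = 1$.

\end{document}
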